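\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathbb A}
\newcommand{\F}{\mathbb F}
\newcommand{\e}{\varepsilon}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title[Isometric embeddings in Carnot groups of step four]{Every closed Riemannian manifold embeds isometrically in a sub-Finsler Carnot group of step four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
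We prove that every closed manifold with a smooth Riemannian or reversible Finsler metric has a distance-preserving embedding, with convex image, in a Carnot group of step 4 equipped with a smooth strongly convex norm. In every dimension at least 2 the target is optimal in two respects. Some Riemannian metrics embed in no Carnot group of step at most 3 with a smooth norm, and a generic Riemannian metric embeds in no sub-Riemannian Carnot group of any step. The proof extends the Liu--Sussmann estimate from abnormal curves to certain horizontal submanifolds. It also realizes every closed manifold as a submanifold of a Carnot group that is locally convex for every smooth sub-Riemannian metric.
\end{abstract}

\maketitle

\section{Introduction}

In a sub-Riemannian manifold, distances are measured along the curves tangent to a distribution, by means of a scalar product on that distribution. If a norm is used instead, the manifold is called sub-Finsler. The model spaces are the Carnot groups, see \cite{ABB20,LD24}. Throughout this article, an \emph{isometric embedding} is a map that preserves distances, and not only lengths of curves. A \emph{geodesic} is an isometric embedding of an interval.

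A sub-Riemannian geodesic is either \emph{normal}, that is, it solves a Hamiltonian equation determined by the metric, or \emph{strictly abnormal}. Montgomery \cite{Mon94} showed that the second case occurs, and Gol\'e and Karidi \cite{GK95} found it in a Carnot group of step 4. Liu and Sussmann \cite{LS95} proved that the regular abnormal curves of a distribution of rank 2 are locally geodesic for every metric, see also \cite{AS96}. Paddeu and Socionovo \cite{PS25} asked whether all strictly abnormal geodesics have this property, and showed that it can fail at a point where the abnormal curve degenerates. Further criteria for minimality have since been obtained for a class of degenerate curves in dimension 3 \cite{BPS26}, and in any rank under a strong Legendre condition \cite{Boa26}. Each of these results concerns one curve at a time.

We show here that independence from the metric can be a property of a whole submanifold, of any dimension and topology. We then use the freedom in the metric to prescribe the distance on the submanifold.

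A \emph{Minkowski norm} is a norm $N$ that is smooth away from the origin and such that $N^2$ has positive definite Hessian there. A \emph{Finsler metric} is a function $F:TM\to\R$ that is smooth away from the zero section and is a Minkowski norm on each fiber. Thus Finsler metrics are reversible, and they include the smooth Riemannian metrics. A \emph{closed} manifold is compact, connected, without boundary, and of positive dimension. Our main result reads as follows.

\begin{theorem}\label{thm:main}
Let $(M,F)$ be a closed Finsler manifold. There exist a Carnot group $G$ of step $4$, a Minkowski norm on its first layer, and a smooth embedding $\iota:M\to G$ such that
\[
d_G(\iota(p),\iota(q))=d_F(p,q),\quad\text{for all }p,q\in M.
\]
Moreover, every geodesic of $G$ with end-points in $\iota(M)$ is contained in $\iota(M)$.
\end{theorem}

The group depends on $(M,F)$, and we give no bound on its dimension.

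The embeddings of Nash \cite{Nas56} in Euclidean spaces, and of Burago and Ivanov \cite{BI94} in finite-dimensional normed spaces, preserve only lengths. The Kuratowski embedding preserves distances but has an infinite-dimensional target, and its finite-dimensional approximations are $(1+\e)$-bi-Lipschitz \cite{KK11}. Some loss is unavoidable in finite-dimensional normed spaces, which are the Carnot groups of step 1. Indeed, an isometric embedding would be differentiable at some $p\in M$. Since $M$ is not contractible, some $q$ is joined to $p$ by two geodesics. A norming functional for the difference of the images of $q$ and $p$ would then give a unit covector at $p$ equal to $1$ on two distinct unit vectors, which is impossible.

Sub-Finsler Carnot groups are exactly the locally compact geodesic spaces that share the homogeneity and the self-similarity of normed spaces \cite{LD15}. Theorem~\ref{thm:main} says that in this larger class there is no loss. Earlier work on isometric embeddings in Carnot groups found rigidity in step 2 \cite{BFS18,Hak20}. Le Donne and Paddeu \cite{LDP23} proved that non-constant normal curves leave every compact set, and asked about geodesic loops and isometric circles. By Theorem~\ref{thm:main}, their result does not extend to abnormal curves.

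The first half of the proof is an estimate for curves that stay close to $\iota(M)$. It applies to a general metric on the distribution, and it gives the following higher-dimensional counterpart of the theorem of Liu and Sussmann.

\begin{theorem}\label{thm:every}
For every closed manifold $M$ there exist a Carnot group $G$ of step $4$ and a horizontal submanifold $\Sigma\subset G$, diffeomorphic to $M$, with the following property. Let $g$ be any smooth Riemannian metric on the horizontal distribution of $G$, and let $d_\Sigma$ be the Riemannian distance that it induces on $\Sigma$. There exists $\e>0$ such that, if $x,y\in\Sigma$ and $d_\Sigma(x,y)\le\e$, then every horizontal curve from $x$ to $y$ that leaves $\Sigma$ is strictly longer than $d_\Sigma(x,y)$. If $g$ is left-invariant, then all non-constant geodesics contained in $\Sigma$ are strictly abnormal.
\end{theorem}

Both proofs start from an algebraic model of $M$. We regard points of $M$ as linear functionals $\mu$ on a space of polynomials. They are characterized by the vanishing of the variances $P_f(\mu)=\mu(f^2)-\mu(f)^2$. We construct a group in which every horizontal curve joining two points of $M$ satisfies $\int P_f(\mu)^2\,d\mu(f)=0$ for all $f$. The use of such a square goes back to \cite{LS95}, see also \cite{CJMRSSS25}. As in \cite{LS95,PS25}, we then estimate the integral of the squared distance from $M$ both from above and from below. The second half of the proof of Theorem~\ref{thm:main} confines all short curves to a neighborhood of $M$. This is achieved by choosing the norm close to the dual of the Lipschitz norm.

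Our last result shows that neither the step nor the kind of norm in Theorem~\ref{thm:main} can be improved. No regularity of the embeddings is assumed in it.

\begin{theorem}\label{thm:sharp}
Let $M$ be a closed manifold of dimension at least $2$.
\begin{itemize}
\item[(i)] There is a smooth Riemannian metric on $M$ that has no isometric embedding in any Carnot group of step at most $3$ whose norm is smooth away from the origin.
\item[(ii)] The Riemannian metrics on $M$ that have an isometric embedding in some sub-Riemannian Carnot group form a meagre set for the $C^\infty$ topology.
\end{itemize}
\end{theorem}

Both parts are proved by counting parameters on finite subsets of $M$. Part (i) also uses the dilation identity of \cite{LDP23} and the step-3 argument of \cite{TY13,LMOPV16}.

\begin{example}
Take $\dim M\ge2$ and a left-invariant $g$ in Theorem~\ref{thm:every}. Every short geodesic $\gamma$ of $\Sigma$ is a strictly abnormal geodesic of $G$. Replace $g$ by $e^{\varphi}g$, where $\varphi$ is arbitrarily small and its gradient in $\Sigma$ is nowhere tangent to $\gamma$. Then every subarc of $\gamma$ can be shortened inside $\Sigma$, so $\gamma$ loses its minimality at all times. Nevertheless, nearby points of $\Sigma$ are still joined only by geodesics that lie in $\Sigma$. The change of metric destroys the minimality of the curve and preserves the local convexity of the submanifold.
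\end{example}

Section 2 contains preliminaries and the construction of the groups. In Section 3 we prove the estimate near $M$ and deduce Theorem~\ref{thm:every}. Theorems~\ref{thm:main} and~\ref{thm:sharp} are proved in Sections 4 and 5.

\section{Preliminaries and construction of the groups}

A \emph{Carnot group} of step $s$ is a simply connected Lie group $G$ whose Lie algebra splits as $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_s$, with $[\mathfrak g_1,\mathfrak g_i]=\mathfrak g_{i+1}$, $\mathfrak g_s\neq0$, and $\mathfrak g_{s+1}=0$. A Lipschitz curve in $G$ is \emph{horizontal} if its left logarithmic derivative $u$, called its \emph{control}, takes values in the \emph{first layer} $\mathfrak g_1$. Given a norm $N$ on $\mathfrak g_1$, the length of the curve is $\int N(u)\,dt$, and $d_G$ is the associated distance. The group is \emph{sub-Riemannian} if $N$ is Euclidean.

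Assume that $N$ is smooth away from the origin. A horizontal curve $\gamma$ with $N(u)=1$ is \emph{normal} if there is $\lambda\in\mathfrak g^*$ such that $\lambda\circ\Ad_{\gamma(t)}=dN_{u(t)}$ on $\mathfrak g_1$ for almost every $t$. Let $\Delta_\tau$ be the dilations of $G$, and define $Z:G\to\mathfrak g$ by
\[
Z(x):=\frac{d}{d\tau}\Big|_{\tau=1}\Delta_\tau(x)\,x^{-1}.
\]
Then $Z(\exp u)=u$ for $u\in\mathfrak g_1$, and
\begin{equation}\label{eq:cocycle}
Z(xy)=Z(x)+\Ad_xZ(y).
\end{equation}
Hence $(Z\circ\gamma)'=\Ad_\gamma u$ along horizontal curves. Along a normal curve we obtain the identity of \cite{LDP23}:
\begin{equation}\label{eq:dilation}
\lambda(Z(\gamma(t)))-t\quad\text{is constant}.
\end{equation}

For a closed Finsler manifold $(M,F)$, we write $d$ for the distance, $SM$ for the unit sphere bundle, and $\gamma_v$ for the solution of the geodesic equation with initial velocity $v\in SM$. We use the following standard facts \cite{BCS00}. Every geodesic is an arc of some $\gamma_v$. The injectivity radius is positive. Where $d$ is positive and smaller than the injectivity radius, it is smooth, and its differential in each variable is a unit covector. For a smooth function $h$ we have $\Lip(h)=\max_{SM}|dh|$. The letters $c,C$ denote positive constants that may change from line to line.

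\medskip

Let now $M$ be a closed manifold. By the Nash--Tognoli theorem \cite[Chapter 14]{BCR98}, we may assume that $M\subset\R^n$ is a nonsingular real algebraic set. Thus $M$ is the common zero set of finitely many polynomials $H_j$, and $T_pM=\bigcap_j\ker (dH_j)_p$ for all $p\in M$. Let $A_k$ be the space of restrictions to $M$ of polynomials of degree at most $k$. We always assume $k\ge2$ and $k\ge\deg H_j$ for all $j$. We set
\[
\A_k:=\{\mu\in A_{2k}^*\mid\mu(1)=1\},\qquad V_k:=\{\nu\in A_{2k}^*\mid\nu(1)=0\}.
\]
The evaluation map $\delta:M\to\A_k$, $\delta_p(h):=h(p)$, is a smooth embedding. For $v\in TM$ we write $\hat v:=d\delta(v)\in V_k$, so that $\hat v(h)=dh(v)$. These vectors span $V_k$, because $M$ is connected. For $f\in A_k$ and $\mu\in\A_k$ we define
\[
P_f(\mu):=\mu(f^2)-\mu(f)^2 .
\]
This is a quadratic form in $f$, and it does not change when a constant is added to $f$.

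\begin{lemma}\label{lem:variance}
The common zero set of the functions $P_f$, $f\in A_k$, is $\delta(M)$. The common kernel of their differentials at $\delta_p$ is $d\delta(T_pM)$.
\end{lemma}

\begin{proof}
Clearly $P_f$ vanishes on $\delta(M)$. Suppose that $P_f(\mu)=0$ for all $f$. By polarization, $\mu(fh)=\mu(f)\mu(h)$ for $f,h\in A_k$. Let $a:=(\mu(x_1),\dots,\mu(x_n))$. Induction on the degree of monomials gives $\mu(H|_M)=H(a)$ for every polynomial $H$ of degree at most $2k$. Taking $H=H_j$, we find $a\in M$, and so $\mu=\delta_a$.

If $\nu\in V_k$ lies in the common kernel at $\delta_p$, then $\nu(fh)=f(p)\nu(h)+h(p)\nu(f)$ for $f,h\in A_k$. The same induction gives $\nu(H|_M)=dH_p(b)$, where $b:=(\nu(x_1),\dots,\nu(x_n))$. Hence $b\in T_pM$ and $\nu=\hat b$.
\end{proof}

We call a finite subset of $A_k$ \emph{determining} if no nonzero polynomial function on $A_k$ of degree at most $5$ vanishes on it. Every nonempty open subset of $A_k$ contains a determining set. Fix a determining set $\{f_1,\dots,f_m\}$. The linear map
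\[
V_k\to(\R^2)^m,\qquad \nu\mapsto\big(\nu(f_i),\nu(f_i^2)\big)_{i=1}^m,
\]
is injective: an element of its kernel satisfies $\nu(f^2)=0$ for all $f\in A_k$, and these squares span $A_{2k}$. We identify $V_k$ with its image.

Let $\F$ be the free Carnot group of rank 2 and step 4, with first layer $\R^2$. We define $G_k$ as the connected subgroup of $\F^m$ whose Lie algebra is generated by $V_k$. It is a Carnot group with first layer $V_k$. Some $f_i$ is not constant, and then $1,f_i,f_i^2$ are linearly independent, so $G_k$ projects onto the $i$-th factor. Hence its step is exactly 4.

Let $\kappa:\R\to\F$ be a horizontal curve with control $(1,2t)$, that is, a lift of the parabola. Fix $o\in M$ and set
\[
\iota(p):=\big(\kappa(f_i(o))^{-1}\kappa(f_i(p))\big)_{i=1}^m .
\]
If $\sigma$ is a curve in $M$, then $\iota\circ\sigma$ has control $d\delta(\dot\sigma)\in V_k$. Therefore $\iota$ takes values in $G_k$ and is horizontal. Let $\pi:G_k\to\A_k$ be the projection onto $G_k/[G_k,G_k]\simeq V_k$, followed by the translation by $\delta_o$. Then $\pi\circ\iota=\delta$, so $\iota$ is an embedding. The control of a horizontal curve $\omega$ is the derivative of $\pi\circ\omega$.

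We say that a Lipschitz curve $\mu:[0,L]\to\A_k$ is a \emph{competing curve} from $p$ to $q$ if $\mu(0)=\delta_p$, $\mu(L)=\delta_q$, and
\begin{equation}\label{eq:constraint}
\int_0^LP_f(\mu)^2\,\dot\mu(f)\,dt=0,\quad\text{for all }f\in A_k.
\end{equation}
For $K\ge k$, the restriction map $R:A_{2K}^*\to A_{2k}^*$ sends competing curves to competing curves.

\begin{lemma}\label{lem:competing}
If $\omega$ is a horizontal curve in $G_k$ from $\iota(p)$ to $\iota(q)$, then $\mu:=\pi\circ\omega$ is a competing curve from $p$ to $q$.
\end{lemma}

\begin{proof}
The complete vector fields $X=\partial_x+(y-x^2)^2\partial_z$ and $Y=\partial_y$ on $\R^3$ satisfy $[Y,X]=2(y-x^2)\partial_z$, so they generate a nilpotent Lie algebra of step 4. They are therefore the generators of a right action of $\F$. Consequently, two controls that join the same two points of $\F$ steer any given point of $\R^3$ to the same final point.

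The $i$-th component of $\omega$ has control $(\dot x,\dot y)$, where $(x,y):=(\mu(f_i),\mu(f_i^2))$. Up to a left translation, it has the same end-points as the arc of $\kappa$ from $f_i(p)$ to $f_i(q)$. Start from the point $(f_i(p),f_i(p)^2,0)\in\R^3$. The control of that arc keeps $z=0$, whereas the control $(\dot x,\dot y)$ leads to $z=\int(y-x^2)^2\dot x\,dt$. This proves \eqref{eq:constraint} for $f=f_i$. The left-hand side of \eqref{eq:constraint} is a polynomial of degree at most 5 in $f$, so it vanishes identically.
\end{proof}

\section{The estimate near $M$ and proof of Theorem \ref{thm:every}}

In this section we fix a Finsler metric $F$ on $M$, an integer $k$, and a Euclidean norm $|\cdot|$ on $V_k$. Let $\rho$ be the Euclidean distance from $\delta(M)$ in $\A_k$. Choose $\beta_1>0$ such that the nearest-point projection is smooth on $\{\rho\le\beta_1\}$. We write a curve in this tube as
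\[
\mu(t)=\delta_{\sigma(t)}+\xi(t),\qquad \rho(t):=\rho(\mu(t))=|\xi(t)|.
\]

A \emph{supporting family} is a smooth family $(Q_v)_{v\in SM}$ of positive definite quadratic forms on $V_k$ such that $Q_v(\hat v)=1$, and $Q_v(\hat w)\le1$ whenever $v,w\in SM$ have the same base point. We call $\ell>0$ \emph{admissible} if the following holds: whenever $0\le T\le\ell$ and $\gamma_v|_{[0,T]}$ is a geodesic, there is $f\in A_k$ with $df(\dot\gamma_v)>0$ on $[0,T]$.

\begin{lemma}\label{lem:admissible}
For each $k$, every sufficiently small $\ell$ is admissible. If $k$ is sufficiently large, then $\ell=\diam M$ is admissible.
\end{lemma}

\begin{proof}
For small $\ell$, take the linear function $f(x)=\langle x,v\rangle$ on $\R^n$. For the second statement, the pairs $(v,T)$ such that $\gamma_v|_{[0,T]}$ is a geodesic form a compact set. Each such arc is embedded, so some smooth function has positive derivative along it. By approximation in $C^1$, so does some polynomial. The same polynomial works for all nearby pairs, and finitely many polynomials suffice.
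\end{proof}

\begin{proposition}\label{prop:tube}
Let $(Q_v)$ be a supporting family, let $\ell$ be admissible, and let $\Lambda>0$. There exists $\beta_0\in(0,\beta_1)$ with the following property. Let $\mu:[0,L]\to\{\rho\le\beta_0\}$ be a competing curve from $p$ to $q$, where $d(p,q)\le\ell$, and assume that
\begin{equation}\label{eq:speed}
Q_v(\dot\mu(t))\le1,\quad\text{for almost every $t$ and all }v\in S_{\sigma(t)}M.
\end{equation}
Then
\begin{equation}\label{eq:tube}
L\ge d(p,q)+\Lambda\int_0^L\rho\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Set $\beta:=\max_t\rho(t)$. If $\beta=0$, then \eqref{eq:speed} gives $F(\dot\sigma)\le1$, and \eqref{eq:tube} holds. So, if the statement is false, there is a sequence of curves that violate \eqref{eq:tube} and have $0<\beta\to0$. We omit the index of the sequence, and no constant depends on it. Since $L<d(p,q)+\Lambda\beta L$, we may assume
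\begin{equation}\label{eq:L}
L\le2\ell,\qquad L\le d(p,q)+o(1).
\end{equation}
By \eqref{eq:speed}, the curves $\mu,\sigma,\xi$ and the function $\rho$ are $C$-Lipschitz.

\smallskip
\emph{Step 1: the velocity is almost tangent to $M$.} The points $p$ and $q$ may be conjugate, so we calibrate $\sigma$ piece by piece. Fix $r>0$ such that $4r$ is smaller than the injectivity radius. Fix $\tau>0$ such that $\sigma$ has length at most $r$ on every time interval of length at most $4\tau$.

We choose a subdivision $0=t_0<\dots<t_m=L$. If $L<3\tau$, let $m=1$. Otherwise, let $m$ be the largest integer with $(2m-1)\tau\le L$, and for $0<i<m$ let $t_i$ minimize $\rho$ on $[(2i-1)\tau,2i\tau]$. In the second case all intervals $I_i:=[t_{i-1},t_i]$ have length between $\tau$ and $4\tau$. In both cases, since $\rho(0)=\rho(L)=0$,
\begin{equation}\label{eq:nodes}
\sum_{i=0}^m\rho(t_i)\le\frac1\tau\int_0^L\rho\,dt.
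\end{equation}

Let $d_i:=d(\sigma(t_{i-1}),\sigma(t_i))\le r$. Choose a unit vector $w_i$ at $\sigma(t_{i-1})$ with $\gamma_{w_i}(d_i)=\sigma(t_i)$, and set $u_i:=d(\gamma_{w_i}(-2r),\cdot)$. Then $r\le u_i\le3r$ on $\sigma(I_i)$, and
\[
u_i(\sigma(t_i))-u_i(\sigma(t_{i-1}))=d_i .
\]
For $t\in I_i$, let $v(t)$ be the unique unit vector at $\sigma(t)$ with $du_i(v(t))=1$. Let $\lambda(t)\in V_k^*$ be the scalar product with $\hat v(t)$ for the form $Q_{v(t)}$. Both $v$ and $\lambda$ are $C$-Lipschitz on each $I_i$.

By the Cauchy--Schwarz inequality, the covector $\lambda(t)\circ d\delta$ is at most 1 on $S_{\sigma(t)}M$, with equality at $v(t)$. The same is true of $du_i$. Since the unit sphere is smooth, the two covectors coincide. Integrating by parts, we get
\[
\int_{I_i}\lambda(\dot\mu)\,dt=d_i+\int_{I_i}\lambda(\dot\xi)\,dt\ge d_i-C\Big(\rho(t_{i-1})+\rho(t_i)+\int_{I_i}\rho\,dt\Big).
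\]
Moreover, \eqref{eq:speed} gives $Q_v(\dot\mu-\hat v)\le2-2\lambda(\dot\mu)$. Let $E:=\int_0^L|\dot\mu-\hat v|^2dt$. We sum over $i$ and use \eqref{eq:nodes} and $\sum d_i\ge d(p,q)$, to obtain
\[
cE\le L-d(p,q)+C\int_0^L\rho\,dt .
\]
Since \eqref{eq:tube} fails, we conclude that
\begin{equation}\label{eq:E}
E\le C\int_0^L\rho\,dt .
\end{equation}
In particular, $E\to0$.

\smallskip
\emph{Step 2: a monotone function.} We claim that, along a subsequence, there is a fixed $f\in A_k$ such that $df(v(t))\ge c$ for all $t$.

We may assume that $m$ is constant, that $p$, $q$ and the $t_i$ converge, and that $L\to T$. If $T=0$, then $m=1$, and along a subsequence $v$ converges uniformly to a single unit vector. The claim follows in this case.

If $T>0$, each $I_i$ converges to an interval of positive length. We reparametrize $I_i$ affinely on its limit. Along a subsequence, $\sigma$ converges uniformly to a curve $\sigma_\infty$, and on each interval $v$ converges uniformly to a continuous unit field $v_\infty$ along $\sigma_\infty$. Since $\beta\to0$ and $E\to0$, we have $\dot\sigma_\infty=v_\infty$. Thus $\sigma_\infty$ has length $T$. By \eqref{eq:L}, it is a geodesic and $T\le\ell$. The claim now follows from the admissibility of $\ell$.

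\smallskip
\emph{Step 3: two estimates for $J:=\int_0^L\rho^2dt$.} Choose a determining set $S$ so close to $f$ that $dh(v(t))\ge2c_0$ for all $h\in S$ and all $t$, where $c_0>0$ is fixed. Let $\Psi:=\sum_{h\in S}P_h^2$. The differential of $P_h$ at a point is quadratic in $h$, so the differentials with $h\in S$ have the same common kernel as those with $h\in A_k$. By Lemma~\ref{lem:variance}, near $\delta(M)$ we have
\[
c\rho^2\le\Psi\le C\rho^2 .
\]
Let $B$ be the set of times at which $\dot\mu(h)<c_0$ for some $h\in S$. On $B$ we have $|\dot\mu-\hat v|\ge c$, so $|B|\le CE$. Summing \eqref{eq:constraint} over $S$, we find
\[
c_0\int_{[0,L]\setminus B}\Psi(\mu)\,dt\le C\int_B\Psi(\mu)\,dt .
\]
Together with \eqref{eq:E} and the Cauchy--Schwarz inequality, this gives
\[
J\le C\beta^2|B|\le C\beta^2\int_0^L\rho\,dt\le C\beta^2J^{1/2},
\]
that is, $J\le C\beta^4$.

On the other hand, $\rho$ is $C$-Lipschitz, vanishes at $0$, and attains the value $\beta$. It is therefore at least $\beta/2$ on an interval of length $c\beta$, and $J\ge c\beta^3$. The two estimates are incompatible as $\beta\to0$.
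\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
Fix any $k$ as in Section 2, and let $G:=G_k$ and $\Sigma:=\iota(M)$. By left translation, we view $g$ as a smooth family $(g_x)_{x\in G}$ of quadratic forms on $V_k$. The induced metric on $M$ is $F(v)=g_{\iota(p)}(\hat v)^{1/2}$ for $v\in T_pM$, and $Q_v:=g_{\iota(p)}$ is a supporting family. Let $\ell$ be admissible.

Let $\omega$ be a horizontal curve from $\iota(p)$ to $\iota(q)$ whose length satisfies $L_g(\omega)\le d(p,q)\le\e$. We have to show that $\omega$ lies in $\Sigma$ if $\e$ is small. For small $\e$, the curve $\omega$ stays in a fixed compact neighborhood of $\Sigma$, and $\mu:=\pi\circ\omega$ satisfies $\rho\le C\e\le\beta_1$. We parametrize $\omega$ on $[0,L]$ so that $g_{\iota(\sigma(t))}(\dot\mu(t))=1$. Then \eqref{eq:speed} holds, and $L\le C\e\le1$.

We compare $\omega$ with $\iota\circ\sigma$. The left logarithmic derivative of $\omega\exp(-\xi)$ is
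\[
\Ad_{\exp\xi}\dot\mu-\dot\xi+O(\rho)=d\delta(\dot\sigma)+O(\rho),
\]
and that of $\iota\circ\sigma$ is $d\delta(\dot\sigma)$. Hence the curve $\omega\exp(-\xi)\,\iota(\sigma)^{-1}$, which starts at the identity, has logarithmic derivative $O(\rho)$. For a fixed Riemannian distance on $G$, it follows that
\[
\dist\big(\omega(t),\iota(\sigma(t))\big)\le C\Big(\rho(t)+\int_0^L\rho\,dt\Big).
\]
Since $g$ is smooth, we get $L_g(\omega)\ge L-C_1\int_0^L\rho\,dt$, with $C_1$ independent of $\omega$ and $\e$. For small $\e$, Lemma~\ref{lem:competing} and Proposition~\ref{prop:tube} with $\Lambda=C_1+1$ give
\[
L_g(\omega)\ge d(p,q)+\int_0^L\rho\,dt .
\]
Thus $\rho\equiv0$. The curves $\omega$ and $\iota\circ\sigma$ then have the same control and the same initial point, so they coincide.

Finally, let $g$ be left-invariant. Then $\iota$ and the induced metric are real-analytic. A non-constant geodesic of $G$ contained in $\Sigma$ is a geodesic of $\Sigma$, so it extends to an analytic curve $\gamma:\R\to\Sigma$. If the geodesic were normal, then \eqref{eq:dilation} would hold on an interval, hence on $\R$. This is impossible, because $Z$ is bounded on $\Sigma$.
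\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We first construct the norm. The next two lemmas place the unit vectors of $F$ on the boundary of a smooth convex body. Constructions of this kind are due to Burago and Ivanov \cite{BI94} and to Ghomi \cite{Gho01}. We give proofs, because we need polynomial functions and a comparison between two different degrees. We denote by $\dist$ the Euclidean distance on $SM\subset\R^n\times\R^n$.

\begin{lemma}\label{lem:peaks}
If $k$ is sufficiently large, there is a smooth map $SM\ni v\mapsto h_v\in A_k$ such that $h_{-v}=-h_v$ and
\begin{equation}\label{eq:peaks}
dh_v(v)=1,\qquad dh_v(w)\le1-c\dist(v,w)^2,\quad\text{for all }v,w\in SM.
\end{equation}
\end{lemma}

\begin{proof}
Fix $v_0\in S_pM$. We first find a smooth function $u$ such that $du|_{SM}$ has a unique and nondegenerate maximum, equal to 1, at $v_0$.

Let $2r$ be smaller than the injectivity radius, and set $u_0:=d(\gamma_{v_0}(-r),\cdot)-r$. This function is smooth where $|u_0|<r$. Choose a smooth $\varphi:\R\to\R$ with $\varphi(0)=0$ and $\varphi'(0)=1$, such that $\varphi'$ has compact support in $(-r,r)$ and $0\le\varphi'(t)\le1-c_1t^2$ for $|t|\le\diam M$. Here $c_1>0$ is so small that $c_1(\diam M)^2\le1/2$. Let $\chi(x):=|x-p|^2$ and $u:=(1-\eta\chi)\varphi(u_0)$. For small $\eta>0$, on $SM$ we have
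\[
du\le(1-\eta\chi)(1-c_1u_0^2)+C\eta|u_0|\chi^{1/2}\le1-\frac\eta4\chi .
\]
On the fiber $S_pM$ we have $du=du_0$, which has a unique and nondegenerate maximum at $v_0$ because $F$ is a Minkowski norm. So $v_0$ is the only maximum point on $SM$. The Hessian of $1-du$ at $v_0$ is positive definite along the fiber, and it dominates the Hessian of $\eta\chi/4$, whose kernel is tangent to the fiber. It is therefore positive definite.

Next, every 1-jet at a point of $SM$ is the jet of $dh|_{SM}$ for some $h\in A_2$. To see this, use some of the $x_i$ as local coordinates on $M$, centered at the base point, and take $h=\langle a,x\rangle+\frac12\langle Bx,x\rangle$ with $B$ symmetric. Then $dh_x(w)=\langle a+Bx,w\rangle$. The vector $a$ prescribes the value and the derivatives along the fiber, and $B$ prescribes the remaining derivatives.

Let $h$ be a polynomial close to $u$ in $C^3$. For $v$ near $v_0$, we can add to $h$ a small element of $A_2$, depending smoothly on $v$, so that the differential of the sum $h_v$ has value 1 and a critical point at $v$. Since $dh_v|_{SM}$ is close to $du|_{SM}$ in $C^2$, \eqref{eq:peaks} holds for all $v$ near $v_0$ and all $w$. The conditions \eqref{eq:peaks} are preserved by convex combinations, so a finite partition of unity in $v$ gives a global family. Finally, we replace $h_v$ by $(h_v-h_{-v})/2$.
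\end{proof}

\begin{lemma}\label{lem:norm}
Let $k$ be as in Lemma~\ref{lem:peaks}. There is a supporting family $(Q_v)$ on $V_k$ such that, for all $K\ge k$ and $\e>0$, some Minkowski norm $N$ on $V_K$ satisfies:
\begin{itemize}
\item[(a)] $N(\hat v)=1$ for all $v\in SM$;
\item[(b)] $Q_v(R\nu)\le N(\nu)^2$ for all $v\in SM$ and $\nu\in V_K$;
\item[(c)] $|\nu(h)|\le(1+\e)\Lip(h)N(\nu)$ for all $h\in A_{2K}$ and $\nu\in V_K$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta(v,w):=\min\{\dist(v,w),\dist(-v,w)\}$. By Lemma~\ref{lem:peaks}, we have $dh_v(w)^2\le1-c\,\theta(v,w)^2$. For $K\ge k$, fix a Euclidean norm on $V_K$ and set
\[
b^K_v(\nu):=|\nu-\nu(h_v)\hat v|^2,\qquad\nu\in V_K.
\]
Then $b^K_{-v}=b^K_v$ and $b^K_v(\hat w)\le C_K\theta(v,w)^2$. For small $\eta>0$, the forms
\[
Q_v(\nu):=\nu(h_v)^2+\eta\, b_v^k(\nu)
\]
are positive definite on $V_k$ and satisfy $Q_v(\hat v)=1$ and $Q_v(\hat w)\le1-c\,\theta(v,w)^2$. They form the required supporting family.

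Now fix $K$. For small $\eta'>0$, the forms $\tilde Q_v:=Q_v\circ R+\eta'b^K_v$ are positive definite on $V_K$, are even in $v$, and satisfy
\begin{equation}\label{eq:Qtilde}
\tilde Q_v(\hat v)=1,\qquad\tilde Q_v(\hat w)\le1-c\,\theta(v,w)^2 .
\end{equation}
The norm $N_1:=\max_v\tilde Q_v^{1/2}$ satisfies (a) and (b), and $N_1^2-c|\cdot|^2$ is convex for some $c>0$. By \eqref{eq:Qtilde}, the function $v\mapsto\tilde Q_v(\hat w)$ attains its maximum only at $\pm w$, and these maxima are nondegenerate. By the implicit function theorem and evenness in $v$, the norm $N_1$ is smooth on an open cone $\mathcal C$ containing $\Gamma:=\{\hat w\mid w\in SM\}\subset V_K$.

Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of $\Gamma$. Then $|\nu(h)|\le\Lip(h)\|\nu\|$. Moreover $N_1\le\|\cdot\|$, and since $N_1$ is strictly convex, equality holds exactly on the multiples of the elements of $\Gamma$. By compactness, there is $a>1$ with $a^2\le1+\e$ and $a^4N_1\le\|\cdot\|$ outside $\mathcal C$. Minkowski norms are dense among norms \cite[Section 3.4]{Sch14}, so we can choose one, $N_2$, such that
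\[
a^{-2}\|\cdot\|\le N_2\le a^{-1}\|\cdot\| .
\]
Thus $N_1\ge aN_2$ on $\Gamma$, and $N_2\ge a^2N_1$ outside $\mathcal C$.

Let $\psi\ge0$ be smooth and supported in $(1/a,a)$, with $\int\psi(\tau)\,d\tau=\int\tau\psi(\tau)\,d\tau=1$. The function
\[
\Theta(s,t):=\int\max\{\tau s,t\}\,\psi(\tau)\,d\tau,\qquad s,t>0,
\]
is smooth, convex, homogeneous of degree 1, and nondecreasing in each variable. It is at least $\max\{s,t\}$, with equality if $s\ge at$ or $t\ge as$. Hence $N:=\Theta(N_1,N_2)$ is a norm that satisfies (a), (b) and (c).

Near every nonzero point outside $\mathcal C$ we have $N=N_2$. On $\mathcal C$ the norm $N$ is smooth, and
\[
\Hess N\ge\partial_s\Theta\,\Hess N_1+\partial_t\Theta\,\Hess N_2 .
\]
The two coefficients are nonnegative and not both zero. The two Hessians on the right are nonnegative, with kernel the radial line. So the same holds for $\Hess N$, which means that $N$ is a Minkowski norm.
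\end{proof}

Property (c) prevents short competing curves from moving far from $M$.

\begin{lemma}\label{lem:confine}
There is $C_0>0$, depending only on $\diam M$, such that the following holds for every $\e\in(0,1)$ and all sufficiently large $K$, depending on $\e$. Let $\mu:[0,L]\to\A_K$ be a competing curve from $p$ to $q$ with $L\le d(p,q)$. Assume that, almost everywhere, $|\dot\mu(h)|\le(1+\e)\Lip(h)$ for all $h\in A_{2K}$. Then, at all times,
\begin{equation}\label{eq:confine}
|P_h(\mu)|\le C_0\,\e^{1/3}\Lip(h)^2,\quad\text{for all }h\in A_K.
\end{equation}
\end{lemma}

\begin{proof}
Each function $d(p,\cdot)$ is a uniform limit of smooth 1-Lipschitz functions, hence of 1-Lipschitz polynomial functions. We apply this to the points of a finite net. For large $K$ we obtain that, for every $p$, there is $u\in A_K$ with $\Lip(u)\le1$ and $|u-d(p,\cdot)|\le\e$. In the rest of the proof, constants depend only on $\diam M$.

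We have $\dot\mu(u)\le1+\e$ and $\int_0^L\dot\mu(u)\,dt=u(q)-u(p)\ge L-2\e$. Therefore the set $B:=\{t\mid\dot\mu(u)<3/4\}$ has measure at most $C\e$.

Let $f\in A_K$ with $\Lip(f)\le2$. After adding a constant we have $f(p)=0$, and then $\Lip(f^2)\le C$ and $|\mu(f)|\le C$. So $t\mapsto P_f(\mu(t))$ is $C$-Lipschitz. It vanishes at $t=0$, and hence it is bounded by $C$.

By homogeneity, it is enough to prove \eqref{eq:confine} when $\Lip(h)=1/8$. Let $f$ be one of $u$, $u+h$, $u-h$. Then $\dot\mu(f)\ge1/2$ outside $B$, and $|\dot\mu(f)|\le4$ everywhere. By \eqref{eq:constraint},
\[
\int_0^LP_f(\mu)^2dt\le C\int_BP_f(\mu)^2dt\le C\e .
\]
The parallelogram identity $2P_h=P_{u+h}+P_{u-h}-2P_u$ now gives $\int_0^LP_h(\mu)^2dt\le C\e$. Since $P_h(\mu)$ is $C$-Lipschitz and vanishes at $t=0$, this integral is at least $c\max_t|P_h(\mu)|^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
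The order of the choices matters. First choose $k$ so large that Lemma~\ref{lem:peaks} holds and $\ell=\diam M$ is admissible. Let $(Q_v)$ be the family of Lemma~\ref{lem:norm}, and let $\beta_0$ be given by Proposition~\ref{prop:tube} with $\Lambda=1$.

There is a compact set $\mathcal K\subset\A_k$ containing every curve that starts on $\delta(M)$, satisfies $Q_v(\dot\mu)\le1$ for all $v\in SM$, and is defined for a time at most $\diam M$. By Lemma~\ref{lem:variance} and compactness, we can choose $\e\in(0,1)$ such that, for $\mu\in\mathcal K$,
\begin{equation}\label{eq:choice}
|P_h(\mu)|\le C_0\,\e^{1/3}\Lip(h)^2\ \text{ for all }h\in A_k\quad\Longrightarrow\quad\rho(\mu)\le\beta_0 .
\end{equation}
Then choose $K\ge k$ as in Lemma~\ref{lem:confine}, and finally $N$ as in Lemma~\ref{lem:norm}. Let $G:=G_K$ with the norm $N$, and let $\iota:M\to G$ be the embedding of Section 2. By (a), it preserves lengths, so $d_G(\iota(p),\iota(q))\le d(p,q)$.

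Let $\omega:[0,L]\to G$ be a horizontal curve from $\iota(p)$ to $\iota(q)$, parametrized by arc-length, with $L\le d(p,q)$. By Lemma~\ref{lem:competing}, the curve $\mu:=\pi\circ\omega$ is competing in $\A_K$, and by (c) it satisfies \eqref{eq:confine}. The curve $R\mu$ is competing in $\A_k$. By (b) it lies in $\mathcal K$, and so by \eqref{eq:choice} it lies in $\{\rho\le\beta_0\}$. Again by (b), it satisfies \eqref{eq:speed}. Proposition~\ref{prop:tube} gives
\[
L\ge d(p,q)+\int_0^L\rho(R\mu)\,dt .
\]
Hence $L=d(p,q)$, which proves that $\iota$ is an isometric embedding.

We also obtain $R\mu=\delta_\sigma$ for a curve $\sigma$ from $p$ to $q$ with $F(\dot\sigma)\le1$. As $L=d(p,q)$, the vector $v:=\dot\sigma(t)$ is a unit vector for almost every $t$. The elements $\dot\mu(t)$ and $\hat v$ of $V_K$ both have norm 1 and have the same restriction to $A_{2k}$. By (b), their midpoint has norm at least 1, so they are equal by strict convexity. Thus $\omega$ and $\iota\circ\sigma$ have the same control, and $\omega=\iota\circ\sigma$ lies in $\iota(M)$.
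\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

Part (i) rests on the fact that, in step at most 3, the arc-length of every geodesic is an affine function of $Z$. For Euclidean norms, the reduction to normal curves in the next proof is known \cite{TY13,LMOPV16}.

\begin{lemma}\label{lem:step3}
Let $G$ be a Carnot group of step at most $3$, with a norm $N$ that is smooth away from the origin. For every geodesic $\gamma:[0,T]\to G$ there is $\lambda\in\mathfrak g^*$ such that \eqref{eq:dilation} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:cocycle}, we may assume that $\gamma$ starts at the identity. Let $u$ be its control and $x(t):=\int_0^tu$. The curve is also a geodesic of the Carnot subgroup generated by the span of the vectors $x(t)$, and the map $Z$ of this subgroup is the restriction of that of $G$. We may therefore assume that these vectors span $\mathfrak g_1$. It is enough to show that $\gamma$ is normal.

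We use two facts from \cite[Chapter 20]{AS04}, see also \cite{AS96}. First, if a smooth map $\Phi$ from an open set of a Banach space to a finite-dimensional manifold is not open at $u$, then there is a nonzero covector annihilating the image of $d\Phi_u$ whose composition with the Hessian of $\Phi$ has finite negative index on $\ker d\Phi_u$. Second, if $\Phi$ is the end-point map $\End$, then every such covector satisfies the Goh condition. In a Carnot group, after right translation to the identity, this condition says that $\lambda\circ\Ad_{\gamma(t)}$ vanishes on $\mathfrak g_1\oplus\mathfrak g_2$ for all $t$.

Since $N(u)=1$, the length functional $\mathcal L$ is smooth near $u$ in $L^\infty([0,T],\mathfrak g_1)$. The map $\Phi=(\End,\mathcal L)$ is not open at $u$, because $\gamma$ is a geodesic. Up to a right translation, its differential is
\[
w\mapsto\Big(\int_0^T\Ad_{\gamma}w\,dt,\ \int_0^TdN_u(w)\,dt\Big).
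\]
Suppose that $\gamma$ is not normal. Then every covector annihilating the image has the form $(\lambda,0)$. By the first fact, for some such $\lambda\ne0$ the form $\lambda\circ\Hess\End$ has finite negative index on $\ker d\Phi_u$. This space has codimension at most 1 in $\ker d\End_u$, so the second fact applies.

The Goh condition at $t=0$ shows that $\lambda$ vanishes on $\mathfrak g_1\oplus\mathfrak g_2$. For $Y\in\mathfrak g_2$ we have $\Ad_{\gamma(t)}Y=Y+[x(t),Y]$, and hence $\lambda([x(t),Y])=0$. These brackets span $\mathfrak g_3$, so $\lambda=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
For $n\ge1$, let $b:=n(n+2)^2+1$. Consider in the plane the $b^2$ segments
\[
\{(t,\alpha t+\alpha')\mid0\le t\le n+1\},\qquad\alpha,\alpha'\in\{0,\dots,b-1\}.
\]
We call \emph{vertices} their points with integer $t$. There are at most $(n+2)^2b$ vertices. They divide each segment into $n+1$ \emph{edges}, so there are $(n+1)b^2$ edges.

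Let $g_0$ be a Riemannian metric on $M$ that is Euclidean on a small ball, whose diameter is less than a quarter of the injectivity radius. Choose pairwise disjoint balls $B_1,B_2,\dots$ inside it, and place in $B_n$ a rescaled copy of the $n$-th configuration. For each edge $e$, choose a ball that is centered at an interior point of $e$ and meets the configurations only in the interior of $e$. We take these balls pairwise disjoint. Let $\varphi_e\ge0$ be a nonzero smooth radial function supported in the ball chosen for $e$, and set
\[
g:=\Big(1+\sum_ea_e\varphi_e\Big)^2g_0 .
\]

If the numbers $a_e>0$ are small enough, then $g$ is smooth and as close to $g_0$ in $C^\infty$ as we wish. Along each segment, the gradient of the conformal factor is tangent to the segment. So each segment, parametrized by arc-length, solves the geodesic equation of $g$. For $g$ close to $g_0$ it is shorter than the injectivity radius of $g$, and hence it is a geodesic. The $g$-length of $e$ is a non-constant affine function of $a_e$ alone. Choosing the $a_e$ one at a time outside countable sets, we can make the lengths of all edges algebraically independent over $\mathbb Q$.

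Suppose that $\iota$ is an isometric embedding of $(M,g)$ in a group $G$ as in Lemma~\ref{lem:step3}. Let $n:=\dim G$, fix a basis of $\mathfrak g$, and consider the $n$-th configuration. By the lemma, each segment has a covector $\lambda$ such that an edge of that segment, running from the vertex $x$ to the vertex $y$, has length
\[
\lambda\big(Z(\iota(y))-Z(\iota(x))\big).
\]
So all $(n+1)b^2$ lengths lie in the field generated by the coordinates of these $b^2$ covectors and of the vectors $Z(\iota(x))$. Comparing transcendence degrees, we get
\[
(n+1)b^2\le nb^2+n(n+2)^2b,
\]
which contradicts the choice of $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Fix $r,s,D\in\N$. It suffices to prove that the metrics of diameter at most $D$ that embed isometrically in a sub-Riemannian Carnot group of rank $r$ and step at most $s$ form a nowhere dense set.

Let $H$ be the free sub-Riemannian Carnot group of rank $r$ and step $s$, and let $B$ be its closed ball of radius $D$ about the identity. Let $\mathrm{Gr}$ be the union of the Grassmannians of its Lie algebra. For $\mathfrak i\in\mathrm{Gr}$ and $x,y\in B$, set
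\[
d_{\mathfrak i}(x,y):=\min_{\zeta\in\mathfrak i}d_H(x,y\exp\zeta).
\]
Each of the groups under consideration is a quotient $H/\exp\mathfrak i$ for an ideal $\mathfrak i$. Its ball of radius $D$ is the image of $B$, and its distance there is given by $d_{\mathfrak i}$.

The minimum is attained in a fixed bounded set of vectors $\zeta$. On compact sets, $d_H$ is H\"older continuous with exponent $1/s$ in exponential coordinates. Hence $d_{\mathfrak i}(x,y)$ is H\"older continuous with exponent $1/s$ in $(\mathfrak i,x,y)$. The compact set
\[
\mathcal D:=\big\{(d_{\mathfrak i}(x_i,x_j))_{i<j}\mid\mathfrak i\in\mathrm{Gr},\ x_1,\dots,x_m\in B\big\}\subset\R^{m(m-1)/2}
\]
therefore has Hausdorff dimension at most $s(\dim\mathrm{Gr}+m\dim H)$. We fix $m$ so large that $\mathcal D$ has empty interior. Let $\mathcal E$ be the set of metrics $g$ such that $(d_g(p_i,p_j))_{i<j}\in\mathcal D$ for all $p_1,\dots,p_m\in M$. This set is closed, and it contains the metrics under consideration. It remains to show that it has empty interior.

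Let $g$ be any metric. Since $\dim M\ge2$, we can choose distinct points $p_1,\dots,p_m$ in a small convex ball so that any two of the geodesics $\gamma_{ij}$ joining them share at most one point. For $i<j$, choose a smooth $\varphi_{ij}\ge0$ that is not identically zero on $\gamma_{ij}$ and vanishes on all the other geodesics. Let $g_a:=(1+\sum a_{ij}\varphi_{ij})^2g$. The points lie within the injectivity radius of one another, so the map $a\mapsto(d_{g_a}(p_i,p_j))_{i<j}$ is smooth near $0$. By the first variation formula, its differential at $0$ is diagonal, with entries $\int_{\gamma_{ij}}\varphi_{ij}>0$. The image of every neighborhood of $0$ thus has nonempty interior, and is not contained in $\mathcal D$. Hence $g_a\notin\mathcal E$ for arbitrarily small $a$.
\end{proof}

\end{document}
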